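# The Size of Linear Programs Equivalent to Discrete Recourse Problems with Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data of a recourse problem are taken to be a sum of $r$ independent terms with $K$ realizations each, so that the usual equivalent linear program has $K^r$ blocks. For simple recourse with rational probabilities and penalties, an exactly equivalent program is constructed which has $K^{\lceil r/2\rceil}$ constraints per recourse row, up to a factor polynomial in $r$ and the bit length of these numbers. It is proved that for every $r$ the exponent $\lceil r/2\rceil$ is best possible in the worst case, among all programs whose constraints do not depend on the first stage costs. For general complete fixed recourse the exponent can come arbitrarily close to $r$, already with a number of rows polylogarithmic in $K$.

## I. Introduction

Consider the recourse problem

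$$\min\{c'x+\psi(x)\mid x\in X\},\qquad \psi(x)=\mathrm E\,Q\big(b(t)-A(t)x,\;q(t)\big),\tag{1}$$

where $X\subset\mathbb R^n$ is a nonempty convex polyhedron, a prime denotes transposition, and

$$Q(z,q)=\min\{q'y\mid Wy=z,\ y\ge0\}\tag{2}$$

with a constant $(m\times\bar n)$-matrix $W$. Our assumptions are:

A.1) The columns of $W$ span $\mathbb R^m$ positively.

A.2) The system $W'u\le q(t)$ is solvable for every realization of $t$.

A.3) The components of $t=(t_1,\dots,t_r)$ are independent, each takes the values $1,\dots,K$ ($K\ge2$) with positive probabilities, and

$$(A,b,q)(t)=\sum_{j=1}^r(A_j,b_j,q_j)(t_j).\tag{3}$$

The terms in (3) are arbitrary functions of $t_j$. If they are affine, we speak of the *affine model*.

Introducing one vector $y$ for every realization turns (1) into a linear program with $mK^r$ second stage equations. Kall [15] proved that such programs approximate problems with general distributions. At the end of his paper he observes that 50 random variables with 10 values each would lead to $m\cdot10^{50}$ constraints, and he therefore turns to data depending affinely on very few variables. This count refers to one way of writing the discrete problem. We ask how large the *smallest* equivalent linear program is.

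We say that a system of linear equations and inequalities in $x$, $\theta$ and auxiliary variables *represents* a function $\varphi:X\to\mathbb R$ if its solution set projects onto $\{(x,\theta)\mid x\in X,\ \theta\ge\varphi(x)\}$. Minimizing $c'x+\theta$ over a representation of $\psi$ solves (1) for every $c$. Let $\lambda(\varphi)$ be the least number of inequalities in a representation. For a nonnegative matrix $S$, let $\operatorname{rk}_+S$ be the least number of nonnegative rank one matrices with sum $S$.

The following known results will be used.

**Theorem 1** (Yannakakis [20]). If $l_i$ are finitely many affine functions with $l_i\le\varphi$ on $X$, and $x_k$ are finitely many points of $X$, then
$$\operatorname{rk}_+\big(\varphi(x_k)-l_i(x_k)\big)_{i,k}\le\lambda(\varphi)+1.$$

Indeed, by Farkas' lemma $\theta-l_i(x)$ is, on the solution set of a representation, a nonnegative combination of its slacks and the constant 1.

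**Theorem 2.** a) [1] There are sorting networks for $M$ inputs with $O(M\log M)$ comparators.

b) [5] There are finite simple graphs whose girth and chromatic number both exceed any given bound.

c) [6] Any family of more than $k!\,(J-1)^k$ sets of size $k$ contains a sunflower with $J$ members, that is, $J$ sets consisting of a common core and pairwise disjoint petals.

Problems with independent data are #P-hard [4, 12], but this gives no unconditional bound on $\lambda(\psi)$ and says nothing about fixed $r$. For simple recourse with random $A$, the exact formulations known to us use a variable for every realization or a cut for every set of realizations [16]. Angulo [2] obtained a polynomial formulation for a special class of problems with exponentially many scenarios.

Our aim is to determine the worst case exponent of $K$ under A.1)–A.3). For simple recourse, with rational probabilities and penalties of short bit length, it is $\lceil r/2\rceil$ (Theorems 3 and 4). For complete recourse with a slowly growing matrix $W$ it is $r$ (Theorem 5 and Corollary 2).

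## II. A Smaller Program for Simple Recourse

We divide the random variables into two halves, as Horowitz and Sahni [13] did for the knapsack problem. The task is then to represent a sum over all pairs without listing the pairs. For this we use Goemans' relaxation of a sorting network [9], which Kaibel and Pashkovich [14] extended to general symmetric polytopes.

**Lemma 1.** The function $H(\alpha,\beta)=\sum_{i,k}|\alpha_i-\beta_k|$ of two vectors with altogether $M\ge2$ components has a representation with $O(M\log M)$ variables and constraints.

*Proof.* In a sorting network, replace each comparator with inputs $a,b$ and outputs $\bar a,\bar b$ by
$$\bar a+\bar b=a+b,\qquad \bar a\le a,\qquad \bar a\le b.$$
Require also that the output $\bar z$ of the whole network be nondecreasing. Write $z\to\bar z$ for this system, $z$ being the input.

Actual sorting gives a solution. In every solution, $(a,b)$ is a convex combination of $(\bar a,\bar b)$ and $(\bar b,\bar a)$. Hence

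$$z\to\bar z\quad\text{implies}\quad\varphi(z)\le\varphi(\bar z)\ \text{ for every symmetric convex }\varphi.\tag{4}$$

The function $G(z)=\sum_{i<k}|z_i-z_k|$ is symmetric and convex, and it is linear on nondecreasing vectors. Moreover $H(\alpha,\beta)=G(\alpha,\beta)-G(\alpha)-G(\beta)$. The system

$$\alpha\to\bar\alpha,\qquad\beta\to\bar\beta,\qquad(\bar\alpha,\bar\beta)\to\gamma,\qquad\theta\ge G(\gamma)-G(\bar\alpha)-G(\bar\beta)\tag{5}$$

is therefore linear. Since $H$ is convex and symmetric in each of its two arguments, (4) shows that every solution satisfies
$$\theta\ge G(\bar\alpha,\bar\beta)-G(\bar\alpha)-G(\bar\beta)=H(\bar\alpha,\bar\beta)\ge H(\alpha,\beta).$$
Actual sorting admits every $\theta\ge H(\alpha,\beta)$. The size follows from Theorem 2 a). q.e.d.

**Theorem 3.** Let $W=(I,-I)$, assume A.2) and A.3), and put $d=\lceil r/2\rceil$. Apart from $x$ and the constraints defining $X$, the function $\psi$ can be represented with

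a) $O(mK^d\,r\log K)$ variables and constraints, if $q$ is constant and every $t_j$ is uniformly distributed;

b) $O\big(mK^d(r\log\Delta)^3\big)$ variables and constraints, if the probabilities of every $t_j$ are multiples of $1/\Delta$ and the entries of the $q_j(t_j)$ are integers of modulus at most $\Delta$.

The implied constants are absolute, and $A_j$, $b_j$ may have arbitrary real entries.

*Proof.* Here $Q$ is a sum over the $m$ rows. Fix a row, with residual $z$ and penalties $q^+,q^-$. By A.2) we have $q^++q^-\ge0$, and the row contributes
$$\tfrac12(q^+-q^-)z+\tfrac12(q^++q^-)|z|.$$
The expectation of the first term is affine in $x$.

Let $i$ run over the values of $(t_1,\dots,t_d)$ and $k$ over those of $(t_{d+1},\dots,t_r)$, with probabilities $\pi_i$ and $\bar\pi_k$. By (3),
$$z=\alpha_i(x)-\beta_k(x),\qquad q^++q^-=s_i+\bar s_k,$$
with affine functions $\alpha_i,\beta_k$. In case a) the second term has as its expectation a nonnegative multiple of $H(\alpha(x),\beta(x))$, and Lemma 1 applies with $M\le2K^d$.

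In case b), subtract $\min_i s_i$ from all $s_i$ and add it to all $\bar s_k$. Since $s_i+\bar s_k\ge0$ for every pair, both families now consist of integers between $0$ and $2r\Delta$. We have
$$\pi_i\bar\pi_k(s_i+\bar s_k)=(\pi_is_i)\,\bar\pi_k+\pi_i\,(\bar\pi_k\bar s_k).$$
After multiplication by $\Delta^r$, it remains to represent two sums $\sum_{i,k}u_iv_k|\alpha_i-\beta_k|$ in which $u_i,v_k$ are nonnegative integers with $O(r\log\Delta)$ binary digits.

Let $\alpha^{(a)}$ consist of those $\alpha_i$ for which digit $a$ of $u_i$ is 1, and define $\beta^{(b)}$ likewise. Then
$$\sum_{i,k}u_iv_k|\alpha_i-\beta_k|=\sum_{a,b}2^{a+b}H(\alpha^{(a)},\beta^{(b)}).$$
There are $O((r\log\Delta)^2)$ terms. Since $K\le\Delta$, each has a representation of size $O(K^dr\log\Delta)$. q.e.d.

Rational penalties are reduced to case b) by scaling.

## III. Lower Bounds

Take $m=1$, $W=(1,-1)$, $q=(1,0)'$ and $b=0$. Let $x=(x_{j,a})$ range over $X=[-1,1]^{rK}$, and let $A_j(a)x=-x_{j,a}$. For uniformly distributed $t$ this simple recourse problem has

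$$\psi_{r,K}(x)=K^{-r}\sum_t\max\{0,z_t(x)\},\qquad z_t(x)=\sum_{j=1}^r x_{j,t_j}.\tag{6}$$

**Theorem 4.** Let $r\ge1$, $\varepsilon>0$ and $K\ge K_0(r,\varepsilon)$. Then $\lambda(\psi_{r,K})\ge K^{\lceil r/2\rceil-\varepsilon}$. The same bound holds for every $\varphi$ with $|\varphi-\psi_{r,K}|\le K^{-2r}$ on $X$.

Erickson [7] found the exponent $\lceil r/2\rceil$ for detecting vanishing sums of $r$ numbers by a restricted class of decision trees. In Theorem 4 nothing is assumed about the form of the constraints.

We shall find in (6) a matrix of large nonnegative rank, whose rows are the words of a Reed–Solomon code. Two lemmas provide this matrix.

Let $r=2d-1$, let $p>r$ be prime, and let $F$ be the field with $p$ elements. Any $d$ of the vectors $\ell_j=(1,j,\dots,j^{d-1})'\in F^d$, $j=1,\dots,r$, are linearly independent. Therefore

$$w(y):=\#\{j\mid\ell_j'y\ne0\}\ge d>r/2\qquad\text{for } 0\neq y\in F^d.\tag{7}$$

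**Lemma 2.** There are $s\ge d$ and functions $f_j:F^s\to[-1,r]$ such that
$$f(Z)=\sum_{j=1}^r f_j(Z'\ell_j),\qquad Z\in F^{d\times s},$$
has the following properties:

a) $0\le f\le r^2$ and $f(0)=r$;

b) for every $y\ne0$ in $F^d$ and every subspace $M\subset F^s$ of dimension less than $d$, there is $h\perp M$ with $f(yh')=0$.

*Proof.* By Theorem 2 b), choose a graph with no cycle of length at most $r$ and with chromatic number greater than $p^{d-1}$. Take disjoint copies of it, one for each $y\ne0$, and let $s$ be the total number of vertices. Identify an edge $\{a,b\}$, $a<b$, with the difference of unit vectors $h=e_a-e_b\in F^s$, and let $y(h)$ be the index of its copy. Any $r$ or fewer edges form a forest and so are linearly independent. Distinct edges are not proportional, so we may define

$$f_j(v)=\begin{cases}1&\text{if }v=0,\\[2pt] 1-r/w(y(h))&\text{if }v=(\ell_j'y(h))\,h\ne0\text{ for an edge }h,\\[2pt] r&\text{otherwise.}\end{cases}$$

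By (7) all values lie in $(-1,r]$. Clearly $f(0)=r$, and for every edge $h$, with $w=w(y(h))$,

$$f(y(h)h')=(r-w)+w(1-r/w)=0.\tag{8}$$

To prove b), choose a basis of $M$ and colour each vertex $a$ by the $a$-th coordinates of the basis vectors. At most $p^{d-1}$ colours occur. Hence the copy with index $y$ has an edge $h$ with equally coloured ends. Then $h\perp M$, and (8) applies.

It remains to show $f(Z)\ge0$ for $Z\ne0$. If some $Z'\ell_j$ falls under the third case, then $f(Z)\ge r-(r-1)>0$. Otherwise every nonzero $Z'\ell_j$ equals $(\ell_j'y(h_j))h_j$ for an edge $h_j$. Let $h$ be one of these edges. Choose $v\in F^s$ with $v'h=1$ and $v'h_j=0$ whenever $h_j\ne h$. Then $\bar y=Zv$ satisfies
$$\ell_j'\bar y=\ell_j'y(h)\ne0\ \text{ if }h_j=h,\qquad \ell_j'\bar y=0\ \text{ for all other } j.$$
By (7), $h$ occurs $w(\bar y)\ge d>r/2$ times. This holds for each edge that occurs, so only one edge occurs. Furthermore $\bar y=y(h)$, because the two vectors agree on $d$ of the $\ell_j$. Thus $f(Z)$ is the sum in (8) and vanishes. q.e.d.

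In the next proof we condition on a densest restriction and then estimate Fourier coefficients. This idea comes from the lifting theorems of communication complexity [11, 17]. Here the restrictions range over pairs of subspaces.

**Lemma 3.** There are $\eta>0$ and $C$, depending only on $r$ and $p$, with the following property. Let $\nu\ge2$ and $R=p^\nu$. If a matrix $S$, indexed by $U\in F^{d\times\nu}$ and $V\in F^{s\times\nu}$, satisfies
$$f(UV')\le S(U,V)\le f(UV')+\eta,$$
then $\operatorname{rk}_+S\ge R^d\nu^{-C}$.

*Proof.* Let $U,V$ be independent and uniformly distributed, and put $Z=UV'$. We first study a rectangle $\mathcal R=\mathcal A\times\mathcal B$ of pairs $(U,V)$.

For a subspace $L\subset F^d$, the *$L$-fibre* of $U$ is the set of all $\bar U$ with $\bar U'a=U'a$ for every $a\in L$. For $U\in\mathcal A$, let $\sigma_L$ be the integer such that the proportion of this fibre lying in $\mathcal A$ belongs to $(2^{-\sigma_L-1},2^{-\sigma_L}]$. Call $\sigma=(\sigma_L)_L$ the *type* of $U$. Define the type $\tau=(\tau_M)_M$ of $V\in\mathcal B$ in the same way, using subspaces $M\subset F^s$.

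The number of subspaces does not depend on $\nu$, and $\sigma_L,\tau_M$ are $O(\nu)$. So there are at most $T=\nu^{C_1}$ pairs of types, with $C_1=C_1(r,p)$. We claim that for every $\vartheta\ge1$

$$\mathrm P(\mathcal R,\,Z=0)\le\mathrm P(\mathcal R,\,f(Z)=0)+4T\vartheta^{-1/2}\,\mathrm P(\mathcal R)+(\vartheta/R)^d.\tag{9}$$

We may assume $\mathrm P(\mathcal R)>(\vartheta/R)^d$. Fix a pair of types that occurs, and let $\mathcal R_0=\mathcal A_\sigma\times\mathcal B_\tau$ be the corresponding part of $\mathcal R$. Among all pairs $L,M$ of a common dimension $k\in\{0,\dots,d\}$, choose one maximizing

$$2^{-\sigma_L-\tau_M}(\vartheta/R)^k.\tag{10}$$

For $k=0$ this quantity is at least $\mathrm P(\mathcal R)$, and for $k=d$ it is at most $(\vartheta/R)^d$. Hence $k<d$. Take $y\ne0$ with $y\perp L$. By Lemma 2 b) there is $h\perp M$ with $f(yh')=0$.

Write $\chi(a)=\exp(2\pi ia/p)$, and put $\gamma(Y)=\mathrm E\big[1_{\mathcal R_0}\,\chi(\operatorname{tr}Y'Z)\big]$ for $Y\in F^{d\times s}$. Fourier inversion gives

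$$\mathrm P(\mathcal R_0,\,Z=0)-\mathrm P(\mathcal R_0,\,Z=yh')\le2\max\{|\gamma(Y)|\mid y'Yh\ne0\}.\tag{11}$$

Fix $Y$ with $y'Yh\neq0$. A rank decomposition of its image in $(F^d/L)\otimes(F^s/M)$ gives
$$Y=Y_0+\sum_{i=1}^{\rho}a_ib_i'.$$
Here the $a_i$ are independent modulo $L$, the $b_i$ are independent modulo $M$, and $Y_0$ is a sum of matrices $ab'$ with $a\in L$ or $b\in M$. Since $y'Y_0h=0$, we have $\rho\ge1$. Let $\bar L$ be spanned by $L$ and the $a_i$, and $\bar M$ by $M$ and the $b_i$.

Consider an $L$-fibre $\Phi$ meeting $\mathcal A_\sigma$ and an $M$-fibre $\Psi$ meeting $\mathcal B_\tau$. Let $\alpha$ and $\beta$ be the proportions of $\Phi$ and $\Psi$ lying in $\mathcal A$ and $\mathcal B$. On $\Phi\times\Psi$, the term $\operatorname{tr}Y_0'Z$ is a function of $U$ plus a function of $V$. The rest of $\operatorname{tr}Y'Z$ equals $\xi'\zeta$, where
$$\xi=(U'a_i)_{i\le\rho},\qquad\zeta=(V'b_i)_{i\le\rho}.$$
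On $\Phi$ and $\Psi$ these vectors are uniformly distributed in $F^{\rho\nu}$, and their level sets are $\bar L$-fibres and $\bar M$-fibres. The mean of $1_{\mathcal R_0}\chi(\operatorname{tr}Y'Z)$ over $\Phi\times\Psi$ therefore has the form $\mathrm E\,g(\xi)\bar g(\zeta)\chi(\xi'\zeta)$ with two functions $g,\bar g$ satisfying
$$|g|\le2^{-\sigma_{\bar L}},\qquad\mathrm E|g|\le\alpha,\qquad|\bar g|\le2^{-\tau_{\bar M}},\qquad\mathrm E|\bar g|\le\beta.$$
By Parseval's identity and Schwarz' inequality, the squared modulus of this mean is at most
$$R^{-\rho}\,\mathrm E|g|^2\,\mathrm E|\bar g|^2\le R^{-\rho}2^{-\sigma_{\bar L}-\tau_{\bar M}}\alpha\beta\le\vartheta^{-\rho}2^{-\sigma_L-\tau_M}\alpha\beta\le4\vartheta^{-1}\alpha^2\beta^2.$$
The middle step uses the maximality of (10), and the last step uses the definition of the types.

The other pairs of fibres contribute nothing to $\gamma(Y)$. Averaging over all pairs gives $|\gamma(Y)|\le2\vartheta^{-1/2}\mathrm P(\mathcal R)$. Inserting this in (11) and summing over the pairs of types proves (9).

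Now put $\eta=p^{-ds}/3$, $B=r^2+1$ and $\vartheta=(4TB/\eta)^2$. Since $S\le B$, each term of a nonnegative rank one decomposition of $S$ can be written as
$$B\,a(U)\,b(V)=B\int_0^1\!\!\int_0^1 1_{\{a(U)>u\}}1_{\{b(V)>v\}}\,du\,dv,\qquad 0\le a,b\le1.$$
Apply (9) to these rectangles, integrate, and sum over the terms. This gives
$$r\,\mathrm P(Z=0)\le\eta+4T\vartheta^{-1/2}B+B(\vartheta/R)^d\operatorname{rk}_+S.$$
For fixed $U$ the matrix $Z$ is linear in $V$, so $\mathrm P(Z=0)\ge p^{-ds}=3\eta$. Hence $\operatorname{rk}_+S\ge\eta B^{-1}\vartheta^{-d}R^d$, which is the assertion. q.e.d.

*Proof of Theorem 4.* For even $r$, the equations $x_{r,a}=0$ reduce the problem to the case $r-1$. So let $r=2d-1$, and assume $\varepsilon<1$. Choose a prime $p>r$ with $r^{d-1}\le p^{\varepsilon/2}$. Let $R=p^\nu$ be the largest power of $p$ not exceeding $K$, and identify $F^\nu$ with a subset of $\{1,\dots,K\}$.

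The realizations $t(U)=(U'\ell_1,\dots,U'\ell_r)$ form a subspace of $(F^\nu)^r$ of codimension $\mu=(d-1)\nu$. It is given by an equation $\sum_j\Pi_jt_j=0$ with $\Pi_j\in F^{\mu\times\nu}$. Read the coordinates of $\Pi_ja$, taken in $\{0,\dots,p-1\}$, as the digits of an integer $\omega_j(a)$ in base $rp$, and put $D=(rp)^\mu$.

No carry occurs when $r$ such integers are added. Hence $t\in(F^\nu)^r$ is of the form $t(U)$ if and only if $\sum_j\omega_j(t_j)$ belongs to the set $\Lambda$ of integers in $[0,D)$ all of whose digits are divisible by $p$. We have

$$|\Lambda|=r^\mu\le K^{\varepsilon/2},\qquad D\le K^{d-1+\varepsilon/2}.\tag{12}$$

Let $\kappa(U)\in\Lambda$ be the sum belonging to $t(U)$. For $\kappa\in\Lambda$, $V\in F^{s\times\nu}$ and $a\in F^\nu$ put
$$x^\kappa_{j,a}=\frac{\omega_j(a)-\kappa/r}{4rD},\qquad u^V_{j,a}=f_j(Va).$$
For $a\notin F^\nu$ put $x^\kappa_{j,a}=-\frac12$ and $u^V_{j,a}=0$. Then $z_t(x^\kappa)$ vanishes exactly for the $t(U)$ with $\kappa(U)=\kappa$, and otherwise has modulus at least $1/(4rD)$. Moreover
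$$|z_t(u^V)|\le r^2\ \text{ for all }t,\qquad z_{t(U)}(u^V)=f(UV')\ge0.$$

Let $\delta=1/(8r^3D)$ and $x^{\kappa,V}=x^\kappa-\delta u^V\in X$. In passing from $x^\kappa$ to $x^{\kappa,V}$, the nonzero $z_t$ keep their signs and the vanishing ones become nonpositive. For $\kappa=\kappa(U)$, the affine function
$$l_U(x)=K^{-r}\Big(z_{t(U)}(x)+\sum_{t:\ z_t(x^\kappa)>0}z_t(x)\Big)$$
is a minorant of $\psi_{r,K}$, and therefore

$$\psi_{r,K}(x^{\kappa,V})-l_U(x^{\kappa,V})=\delta K^{-r}f(UV')\ge 0.\tag{13}$$

Now let $|\varphi-\psi_{r,K}|\le K^{-2r}$, so that $l_U-K^{-2r}\le\varphi$ on $X$. The matrix
$$S(U,V)=\delta^{-1}K^r\big[\varphi(x^{\kappa(U),V})-l_U(x^{\kappa(U),V})+K^{-2r}\big]$$
lies between $f(UV')$ and $f(UV')+16r^3DK^{-r}$. By (12), Lemma 3 applies to it for large $K$. On the other hand, Theorem 1 applies to each group of rows with a common value of $\kappa(U)$. Hence
$$K^{\varepsilon/2}\big(\lambda(\varphi)+1\big)\ge\operatorname{rk}_+S\ge(K/p)^d\nu^{-C}.$$
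Since $\nu\le\log_2K$, the theorem follows. q.e.d.

The terms $A_j(t_j)$ in (6) are not affine in $t_j$. For the affine model the same perturbation gives a weaker bound.

**Corollary 1.** Let $\psi(x)=\mathrm E\max\{0,\,x_0+\sum_jt_jx_j\}$ on $X=\mathbb R^{r+1}$, with $t$ uniformly distributed on $\{0,1\}^r$. There is $c_0>0$ such that $\lambda(\psi)\ge2^{c_0r/\log r}$ for infinitely many $r$.

*Proof.* By [10, Theorem 1 and the remark following it], there are arbitrarily large graphs of bounded degree whose stable set polytopes have slack matrices of nonnegative rank $2^{\Omega(v/\log v)}$, where $v$ is the number of vertices. Use one variable for each vertex and each edge, so that $r=O(v)$, and write $z_t(x)=x_0+\sum_j t_jx_j$.

Number the edges $e_i=\{a_i,b_i\}$, and choose $x^0$ such that
$$z_t(x^0)=\sum_i4^i(t_{a_i}+t_{b_i}+t_{e_i}-1).$$
The $t$ with $z_t(x^0)=0$ correspond one to one to the stable sets. The slack of each facet is of the form $z_t(u)$. As in (13), the points $x^0-\delta u$, with $\delta>0$ small, yield a positive multiple of the slack matrix, and Theorem 1 applies. q.e.d.

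For general complete recourse the saving of Theorem 3 disappears, even in the affine model with only $b$ random.

**Theorem 5.** For $0<\varepsilon<1$ there are $C$ and $r_0$ with the following property. For all $r\ge r_0$ and $K\ge2$ there is a problem satisfying A.1)–A.3), with $m,n,\bar n\le(rK)^C$, a cube $X$, constant $A$ and $q$, uniformly distributed $t$ and affine $b(t)$, such that
$$\lambda(\psi)\ge K^{(1-\varepsilon)r}.$$

Polytopes which admit almost no compression were constructed by Kwan, Sauermann and Zhao [18], in a dimension that would here be superpolynomial in $r$. We use instead the unique disjointness matrix of [8], together with a sunflower argument in the manner of Razborov [19].

*Proof.* Let $g$ be the least integer with $R:=K^g\ge(4r^3\ln K)^{3/\varepsilon}$, and let $k=\lfloor r/g\rfloor$. For fixed $\varepsilon$, the number $R$ is polynomially bounded in $rK$, and $g=O(\log r)$ uniformly in $K$. In particular $k\ge2$ for large $r$.

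Form $k$ disjoint groups of $g$ random variables. For each pair $e$ of groups, let $t_e\in\{1,\dots,K\}^{2g}$ be the vector of their variables. Introduce first stage variables $x_{e,a}\in[-\frac12,\frac12]$ for $a\in\{1,\dots,K\}^{2g}$. The second stage minimizes $y_0$ subject to

$$\begin{gathered}y_e\ge x_{e,a}+2a't_e-a'a,\qquad \bar y_e\ge2a't_e-a'a\qquad\text{for all }e,a,\\ y_0\ge\sum_ey_e,\qquad y_0\ge\sum_e\bar y_e.\end{gathered}\tag{14}$$

This program is feasible and bounded for every right-hand side. In the form (2) it therefore satisfies A.1) and A.2). Its dimensions are $O(k^2R^2)$.

Since $2a't_e-a'a=\|t_e\|^2-\|a-t_e\|^2$, the largest lower bounds on $y_e$ and $\bar y_e$ occur at $a=t_e$. Thus on $X$
$$\psi(x)=\psi_0+\mathrm E\max\{0,z_t(x)\},\qquad z_t(x)=\sum_ex_{e,t_e},$$
with a constant $\psi_0$.

Regard a realization of the grouped variables as a $k$-subset $T$ of the $kR$ pairs (group, value), and write $z_T$ for $z_t$. Let $Y$ be any set of such pairs, and let $\iota_i\in\{0,1\}$ indicate whether the $i$-th element of $T$ lies in $Y$. Then
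$$S(T,Y):=(|T\cap Y|-1)^2=1-\sum_i\iota_i+2\sum_{i<j}\iota_i\iota_j.$$
Each term involves at most two groups, so $S(T,Y)=z_T(u^Y)$ for a suitable vector $u^Y$. For small $\delta>0$ the points $-\delta u^Y$ lie in $X$, and $\psi=\psi_0$ there. Theorem 1, applied with the minorants $\psi_0+R^{-k}z_T$, gives $\operatorname{rk}_+S\le\lambda(\psi)+1$. Hence the disjoint pairs $(T,Y)$ are covered by $\lambda(\psi)+1$ rectangles which contain no pair with $|T\cap Y|=1$.

Choose $T$ uniformly, and let $Y$ contain each element independently with probability $1/k$. The two sets are disjoint with probability $(1-1/k)^k\ge\frac14$.

Let $\mathcal A\times\mathcal B$ be one of the rectangles, and put $J=\lceil3k^2\ln R\rceil$. By Theorem 2 c), $\mathcal A$ splits into sunflowers with $J$ members and a remainder of at most $k!\,(J-1)^k$ sets. Suppose that $T$ belongs to one of the sunflowers and that $Y\in\mathcal B$ is disjoint from $T$. Then $Y$ misses the core, so it meets no petal in exactly one point.

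A random $Y$ meets a given petal in exactly one point with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$, independently for the $J$ petals. For fixed $T$, the event just described therefore has probability at most $\exp(-J/(3k))\le R^{-k}$. Consequently the disjoint pairs in the rectangle have probability at most
$$\big(k!\,(J-1)^k+1\big)R^{-k}\le(kJ/R)^k.$$
Since $kJ\le4r^3\ln K\le R^{\varepsilon/3}$, we obtain
$$\lambda(\psi)+1\ge\tfrac14R^{(1-\varepsilon/3)k}\ge\tfrac14K^{(1-\varepsilon/3)(r-g)}.$$
For large $r$ this implies the assertion. q.e.d.

**Corollary 2.** Fix $r\ge1$ and $0<\varepsilon<1$. For every sufficiently large power of two $K$ there is a problem satisfying A.1)–A.3), with constant $A$ and $q$, uniformly distributed $t$ and $m,n,\bar n\le(\log K)^{C(r,\varepsilon)}$, for which $\lambda(\psi)\ge K^{r-\varepsilon}$.

*Proof.* Apply Theorem 5, with $\varepsilon/r$ in place of $\varepsilon$, to $r\log_2K$ two-valued variables. Then collect these into $r$ variables with $K$ values each. q.e.d.

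## IV. Final Remarks

The networks of Theorem 2 a) have large constants, but Batcher's networks [3] can be used at the price of one more logarithm. The third network in (5) only has to merge two sorted lists. Take $r=K=10$ in Theorem 3 a). Each half then has $10^5<2^{17}$ realizations, and fewer than $2.1\cdot10^7$ comparators, with three constraints each, replace the $10^{10}$ equations belonging to one row. The usual block structure is lost in this process, and we make no claim about running times. For 50 variables the program remains far too large.

The lower bounds concern programs whose constraints serve for every cost vector $c$. They do not restrict decomposition methods which generate constraints for a given $c$, or sampling at moderate accuracy.

Two cases remain undecided. For simple recourse in the affine model, there is a gap between Theorem 3 and Corollary 1. For a general recourse matrix whose size does not grow with $K$, we do not know whether any saving in the exponent is possible. The first instance is $r=2$ with $Q=\max\{0,z_1,z_2\}$.
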